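# Semi-supervised K-means without Labels: An Approximation Scheme from Random Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervision is known to remove the hardness of approximating k-means when it comes as class labels, or as queries from which labels can be deduced. We consider random pairwise constraints instead: a few pairs of points, not chosen by the algorithm, each marked must-link or cannot-link. On a large dataset these pairs are disjoint and cannot be chained into labels. We prove that they nevertheless yield an approximation scheme. If every class holds at least a fraction $p$ of the data, then $\mathrm{poly}(k,1/\varepsilon,1/p)$ constraints suffice to find $k$ centers whose cost is at most $1+\varepsilon$ times that of the hidden classes. This number does not depend on the size or dimension of the data. No separation is assumed, and the answers may be noisy. For fixed $\varepsilon$, the running time is linear in the data and polynomial in $k$ and $1/p$. With anonymous groups of four points from the optimal clusters, no assumption on class sizes is needed.

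## 1. Introduction

Given a multiset $\mathcal X\subset\mathbb R^d$ of $n$ points and an integer $k\ge2$, the *k-means problem* asks for a set $C$ of at most $k$ centers that minimizes

$$\phi(C)=\sum_{x\in\mathcal X}D^2(x,C),\qquad D(x,C)=\min_{c\in C}\|x-c\|. \tag{1}$$

We write $\phi_{OPT}$ for the minimum and set $D(x,\emptyset)=\infty$.

Lloyd's algorithm [1] finds a local minimum of (1). Arthur and Vassilvitskii [2] prove that `k-means++` seeding, which draws each new center with probability proportional to $D^2$, has expected cost at most $8(\ln k+2)\phi_{OPT}$. Slower methods reach constant ratios, such as the $3+\ln2+\varepsilon$ of Anand et al. [3]. Awasthi et al. [4] show that ratios close to one are NP-hard, and Lee et al. [5] prove this for the ratio $1.0013$. The latter instances have $n=O(k)$, so the problem stays hard when every cluster holds an $\Omega(1/k)$ share of the data. In high dimension, approximation schemes such as that of Kumar et al. [6] take time exponential in $k$.

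Supervision can remove this barrier. Yoder and Priebe [7] use the centroids of labeled points as centers and seed the other classes by `k-means++`. They obtain the ratio $8(2+\ln(k-G))$ when $G<k$ optimal clusters have random labeled exemplars. Their Lemma 4.1 gives the expected ratio $1+1/g$ when every cluster has $g$ exemplars. Ashtiani et al. [8] let the algorithm ask whether two points of its choice share a cluster. In that model, Ailon et al. [9] reach $1+\varepsilon$ with $O(k^9/\varepsilon^4)$ queries, and Gamlath et al. [10] also control the classification error. Such queries are as good as labels, because a point can be compared with one representative of each class.

Yoder and Priebe note that labels are often unavailable, and propose passing to the pairwise constraints of Wagstaff et al. [11]. These constraints are commonly generated from random pairs. When $n$ is large, no point then occurs twice, and the methods above have nothing to start from.

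The closest statistical work treats must-links as grouped samples from a mixture. Kleinberg and Sandler [12] use pairs to estimate the span of the components. Rabani et al. [13] and Vandermeulen and Scott [14] show that identifying general components requires groups of size $2k-1$. The algorithm of [13] also uses more samples than there are points in the domain. Ritchie et al. [15] give a consistent estimator for mixtures that are identifiable from pairs, through a nonconvex program. We know of no earlier result in which random pairwise constraints give a polynomial-time approximation scheme for k-means.

We prove such a result (Theorem 4.8), and do so without estimating the classes. The constraints give access to a bilinear form of rank at most $k$. From any $k+1$ functions, we can therefore build a linear combination whose mean is nearly zero on every class. If the parts of a fractional clustering respect these relations, Carathéodory's argument reduces them to $k$ parts at almost no cost. If they do not, we learn how to improve the fractional clustering. The method applies to any bounded loss, with no metric (Corollary 4.6).

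Section 2 fixes notation, and Section 3 describes the supervision and the algorithm. Section 4 contains the proofs. Section 5 discusses limitations and open problems.

## 2. Preliminaries

For a measure $Q$ on a finite set, $Q(f)$ denotes the integral of $f$. Running times count arithmetic operations on real numbers.

**Definition 2.1 (Classes).** The data are partitioned into unknown nonempty classes $\mathcal X_1,\dots,\mathcal X_k$, with sizes $n_i$, proportions $w_i=n_i/n$ and centroids $\mu_i$. Their cost is

$$\phi^*=\sum_{i=1}^k\sum_{x\in\mathcal X_i}\|x-\mu_i\|^2 .$$

Thus $\phi^*\ge\phi_{OPT}$, with equality for the optimal clusters. The first $G\ge1$ classes are *supervised*, and $G$ is known.

**Definition 2.2 (Source).** Let $P_1,\dots,P_G$ be probability distributions on a finite set $\Omega$, and let $\lambda>0$. A random triple $(\omega,\omega',b)\in\Omega\times\Omega\times[-1,1]$ is a *$\lambda$-source* for them if there is a symmetric matrix $A\succeq\lambda I$ such that, for all $f,h:\Omega\to\mathbb R$,

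$$B(f,h):=\mathbb E[\,b\,f(\omega)h(\omega')\,]=\sum_{i,j=1}^G A_{ij}P_i(f)P_j(h).$$

The algorithm knows $\lambda$, but not $A$ or the $P_i$.

**Definition 2.3 (Selection problem).** Let $F$ be a finite set of *candidates*, let $Z$ be a finite set of *options*, and put $\Omega=\mathcal X\times Z$. We are given a base cost $e:\Omega\to[-U,U]$, a scale $s:\Omega\to[0,U]$, and a loss $f_c:\Omega\to[0,1]$ for each $c\in F$. Put $f_C=\min_{c\in C}f_c$ and $f_\emptyset=1$. The task is to choose $C\subseteq F$ with $|C|\le G$ so as to make

$$\psi(C)=\frac1n\sum_{x\in\mathcal X}\min_{z\in Z}\big[e(x,z)+s(x,z)f_C(x,z)\big]$$

small. A function $f_C$ with $|C|\le G$ is called a *test*.

The basic case has one option, $e=0$ and $s=1$. Further options will handle unsupervised classes and classes of very different sizes.

**Definition 2.4 (Plan).** A *plan* is an array $a:\Omega\times F\to[0,1]$ with $\sum_{z,c}a(x,z,c)=1$ for every $x$. Its *parts* are the measures

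$$Q_c(f)=\frac1n\sum_{\omega\in\Omega}a(\omega,c)\,s(\omega)f(\omega),\qquad c\in F.$$

A plan is *faithful* if each part is a nonnegative combination of $P_1,\dots,P_G$. Arrays carry the inner product $\langle a,a'\rangle=\frac1n\sum_{\omega,c}a(\omega,c)a'(\omega,c)$. At accuracy $\eta\in(0,1]$, the *value* of a plan is

$$\mathrm{val}(a)=\langle v,a\rangle,\qquad v(\omega,c)=e(\omega)+s(\omega)\big(f_c(\omega)+4\eta\big).$$

## 3. Pairwise K-means Algorithm

We take the supervision model of [7] and erase the class names. Each observation is generated independently as follows:

1. a supervised class is selected uniformly at random;
2. two points are drawn from it, independently and uniformly;
3. the two points are revealed, and the class is not.

Definition 2.2 covers this model and other usual ones. In each example below, $P_i$ is uniform on $\mathcal X_i$.

- **(a) Must-links.** In the model above, take $b=1$. Then $A=I/G$ and $\lambda=1/G$.
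- **(b) Uniform pairs with noisy answers.** Let $G=k$ and let all $w_i\ge p$. Draw two independent uniform points of $\mathcal X$. Let $b\in\{0,1\}$ indicate whether they share a class, flipped independently with probability $\zeta<1/2$. Then $A=\zeta ww^T+(1-2\zeta)\,\mathrm{diag}(w_i^2)$, so $\lambda=(1-2\zeta)p^2$ works.
- **(c) Cannot-links only.** Let $G\ge2$, and let $(x,y)$ and $(x',y')$ be independent observations, each drawn from a uniformly random ordered pair of distinct supervised classes. Report $(x,y',1)$ or $(x,y,-(G-1)/G)$ with equal probability. Then $A=I/(2G^2)$.

Disjoint constraints need not determine the class centroids. For example, place many points at each vertex of a regular hexagon on the unit circle. Put each point at angle $\vartheta$ independently into class $i\in\{1,2,3\}$ with probability $\frac13(1+\cos(\vartheta-\vartheta_0-2\pi i/3))$. Two points at angles $\vartheta,\vartheta'$ then share a class with probability $\frac13+\frac16\cos(\vartheta-\vartheta')$. This does not depend on $\vartheta_0$, although the centroids rotate with $\vartheta_0$.

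We first give the algorithm for selection problems. From $m$ independent draws $(\omega_j,\omega_j',b_j)$ of a $\lambda$-source, form

$$\hat B(f,h)=\frac1{2m}\sum_{j=1}^m b_j\big[f(\omega_j)h(\omega'_j)+h(\omega_j)f(\omega_j')\big].$$

Fix the parameters

$$\delta=\frac{\lambda\eta^2}{18G^2},\qquad \tau=2(G+1)\delta,\qquad \gamma=\frac{\eta^2}{|F|},\qquad L^2=36G^2U^2|Z||F|.$$

For a list $H$ of tests, with repetitions allowed, let $K_H=(\hat B(h,h'))_{h,h'\in H}+\tau I$.

> **Algorithm 1: Selection from pairs**
>
> **Input:** a selection problem, $m$ draws from a $\lambda$-source, and $\eta$.
> **Output:** at most $G$ candidates.
>
> Start with any plan $a$ and with $H=(h_1,\dots,h_G)=(1,\dots,1)$. Perform $\lceil 2L^2/\gamma^2+G\log_2(2+2/\tau)\rceil+1$ rounds of the following steps.
>
> 1. Let $J=\{c:Q_c(1)\ge\eta/|F|\}$. Find $t\in\mathbb R_{\ge0}^J$, with at most $G$ nonzero entries, such that
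> $$\sum_{c\in J}(t_c-1)Q_c(h)=0\ \ (h\in H),\qquad \sum_{c\in J}(t_c-1)Q_c(f_c+2\eta)\le0. \tag{2}$$
> Record $C=\{c:t_c>0\}$.
> 2. If replacing some entry of $H$ by $f_C$ more than doubles $\det K_H$, make this *swap* and end the round.
> 3. Put $h_0=f_C$, $H^+=(h_0,\dots,h_G)$ and $M=K_{H^+}^{-1}$. Form the *residual* $r=\sum_{l=0}^G (M_{l0}/M_{00})\,h_l$.
> 4. If $\sigma Q_c(r)>2\eta Q_c(1)$ for some $c\in J$ and $\sigma=\pm1$, let $\ell$ be the *cut* $\ell(\omega,c')=\mathbf 1_{c'=c}\,s(\omega)(\sigma r(\omega)-\eta)$. Otherwise let $\ell=v$.
> 5. Replace $a$ by the plan nearest to $a-(\gamma/L^2)\ell$.
>
> Stop early if $K_{H^+}$ is ever not positive definite. Return the recorded $C$ with the least $\psi(C)$.

Alternating between rounding and cutting is the round-or-cut method of Carr et al. [16]. The swaps adapt the barycentric spanner construction of Awerbuch and Kleinberg [17].

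For k-means, fix $0<\varepsilon\le1$ and put

$$\alpha=160(\ln k+2),\qquad g=\lceil80/\varepsilon\rceil,\qquad \kappa=1/(\alpha gk).$$

> **Algorithm 2: Pairwise k-means**
>
> **Input:** $\mathcal X$, $k$, $G$, $\varepsilon$, and the constraints.
> **Output:** at most $k$ centers.
>
> 1. Compute $k$ seeds $S_0$ by `k-means++`. If $\phi(S_0)=0$, return $S_0$. Otherwise rescale the data so that $\phi(S_0)=n$.
> 2. Draw a sample $S$ of $kg\lceil\kappa^{-1}\ln(20kg)\rceil$ independent points, with probabilities $D^2(x,S_0)/n$.
> 3. Let $F$ consist of the centroids of all multisets of $g$ points from $S_0\cup S$.
> 4. For each $C_0\subseteq F$ with $|C_0|\le k-G$, run Algorithm 1 on the encoding (3) below, and let $C$ be its output.
> 5. Return the cheapest of $S_0$ and the sets $C\cup C_0$.

The set $C_0$ is a guess for the centers of the unsupervised classes. Given a lower bound $p$ on $w_1,\dots,w_G$, the encoding has $Z=\{0,1\}$, $U=T=24/(\varepsilon^2p)$, $\eta=\varepsilon/(6\alpha T)$, and

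$$\begin{aligned}&e(x,0)=\min\{T,D^2(x,C_0)\},\quad s(x,0)=0,\\ &e(x,1)=0,\quad s(x,1)=T,\qquad f_c(x,z)=\min\{1,\|x-c\|^2/T\}.\end{aligned}\tag{3}$$

A constraint $(x,y,b)$ is read as $((x,1),(y,1),b)$, so $P_i$ is uniform on $\mathcal X_i\times\{1\}$.

## 4. Theoretical Results

The proof has four steps.

1. Show that a plan can be rounded when the residual is small on its parts.
2. Show that the residual is small on every supervised class.
3. Deduce that Algorithm 1 competes with every faithful plan.
4. Turn this additive guarantee into a multiplicative one for k-means.

**Lemma 4.1.** *If a round reaches step 4 and finds no cut, then $\psi(C)\le\mathrm{val}(a)+\eta$.*

*Proof.* A minimum is at most an average, so

$$\psi(C)\le\frac1n\sum_{\omega,c}a(\omega,c)e(\omega)+\sum_{c\in F}Q_c(f_C).$$

The candidates outside $J$ contribute at most $\eta$ to the last sum. The function $r-f_C$ lies in the span of $H$, and $|Q_c(r)|\le2\eta Q_c(1)$ for $c\in J$. The equalities in (2) therefore give

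$$\sum_{c\in J}(1-t_c)Q_c(f_C)=\sum_{c\in J}(1-t_c)Q_c(r)\le2\eta\sum_{c\in J}(1+t_c)Q_c(1).$$

We have $f_C\le f_c$ whenever $t_c>0$. Using the inequality in (2),

$$\sum_{c\in J}Q_c(f_C)\le\sum_{c\in J}t_cQ_c(f_c+2\eta)+2\eta\sum_{c\in J}Q_c(1)\le\sum_{c\in F}Q_c(f_c+4\eta).$$

Substituting into the first display proves the lemma. ∎

We still have to justify step 1, which is Carathéodory's elimination argument, and to control the sampling error.

**Lemma 4.2.** *The weights required in step 1 exist. Given the integrals in (2), they can be found in $\mathrm{poly}(|F|,G)$ operations.*

*Proof.* The all-ones vector satisfies (2). Suppose that $t\ge0$ satisfies (2) and has more than $G$ nonzero entries. Then Gaussian elimination gives $\nu\ne0$, supported on those entries, with $\sum_c\nu_cQ_c(h)=0$ for all $h\in H$. Choose its sign so that $\sum_c\nu_cQ_c(f_c+2\eta)\le0$. Each $Q_c(f_c+2\eta)$ with $c\in J$ is positive, so $\nu$ has a negative entry. Move $t$ along $\nu$ until an entry first vanishes. This preserves (2) and shrinks the support, so we may repeat. ∎

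Call the draws *accurate* if $|\hat B(f,h)-B(f,h)|\le\delta$ for all tests $f,h$.

**Lemma 4.3.** *The draws are accurate with probability at least $19/20$ when*

$$m=\left\lceil 2\delta^{-2}\big(2G\ln(|F|+1)+\ln40\big)\right\rceil=O\!\left(\frac{G^5\log(|F|+1)}{\lambda^2\eta^4}\right). \tag{4}$$

*Proof.* Each $\hat B(f,h)$ is an average of independent variables in $[-1,1]$ with mean $B(f,h)$. By Hoeffding's inequality, it errs by more than $\delta$ with probability at most $2\exp(-m\delta^2/2)$. There are at most $(|F|+1)^{2G}$ pairs of tests. ∎

The next lemma is where the supervision is used.

**Lemma 4.4.** *Suppose the draws are accurate. Then Algorithm 1 does not stop early, and it makes at most $G\log_2(2+2/\tau)$ swaps. Every residual satisfies*

$$\|r\|_\infty\le1+\sqrt2\,G,\qquad |P_i(r)|\le\eta\quad(1\le i\le G).$$

*Proof.* Take any list of at most $G+1$ tests, with matrix $K$, and let $\Gamma=(B(h,h'))$ be its true Gram matrix. By Definition 2.2, $\Gamma$ is positive semidefinite and has rank at most $G$. The matrix of sampling errors has operator norm at most $(G+1)\delta=\tau/2$. Hence

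$$\Gamma+\tfrac\tau2I\preceq K\preceq\Gamma+\tfrac{3\tau}2I. \tag{5}$$

In particular, $K$ is positive definite. By (5) and Hadamard's inequality, $(\tau/2)^G\le\det K_H\le(1+\tau)^G$. Each swap more than doubles this determinant, which bounds the number of swaps.

Now consider a round that reaches step 3. By Cramer's rule,

$$M_{ll}=\det K_{H^+\setminus h_l}\,/\det K_{H^+}.$$

No swap was made, so $M_{ll}\le2M_{00}$ for every $l$. Put $\xi_l=M_{l0}/M_{00}$. Then $\xi_0=1$, and $|\xi_l|\le\sqrt{M_{ll}/M_{00}}\le\sqrt2$ because $M$ is positive definite. This bounds $\|r\|_\infty$.

The list $H^+$ has $G+1$ entries, so its matrix $\Gamma$ is singular. By (5), $K_{H^+}$ has an eigenvalue at most $3\tau/2$. Thus

$$(2G+1)M_{00}\ge\operatorname{tr}M\ge\frac2{3\tau}.$$

It follows that

$$\lambda\sum_{i=1}^GP_i(r)^2\le B(r,r)=\xi^T\Gamma\xi\le\xi^TK_{H^+}\xi=\frac1{M_{00}}\le3(2G+1)(G+1)\delta\le\lambda\eta^2 .\qquad∎$$

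**Theorem 4.5.** *Take $m$ as in (4). With probability at least $19/20$, Algorithm 1 returns a set $C$ with $|C|\le G$ such that*

$$\psi(C)\le\mathrm{val}(a^*)+2\eta$$

*for every faithful plan $a^*$. It uses $n\cdot\mathrm{poly}(|Z|,|F|,G,U,1/\eta,1/\lambda)$ operations.*

*Proof.* Suppose the draws are accurate, and fix a faithful plan $a^*$ with parts $Q_c^*$. By Lemma 4.4, every entry of every $\ell$ is at most $6GU$ in absolute value. Hence $\|\ell\|\le L$.

Plans form a convex set, so projecting onto it does not increase the distance to $a^*$. If a round without a swap has $\langle\ell,a-a^*\rangle\ge\gamma$, then the next plan $a'$ satisfies

$$\|a'-a^*\|^2\le\|a-a^*\|^2-\frac{2\gamma^2}{L^2}+\frac{\gamma^2}{L^2}=\|a-a^*\|^2-\frac{\gamma^2}{L^2}.$$

Initially $\|a-a^*\|^2\le2$. Swaps leave $a$ unchanged, and more than $2L^2/\gamma^2$ rounds have no swap. So one of these rounds has

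$$\langle\ell,a-a^*\rangle<\gamma. \tag{6}$$

That round cannot have found a cut. Indeed, a cut satisfies

$$\langle\ell,a\rangle=Q_c(\sigma r-\eta)>\eta Q_c(1)\ge\gamma,\qquad \langle\ell,a^*\rangle=Q_c^*(\sigma r-\eta)\le0,$$

where the last inequality follows from faithfulness and Lemma 4.4. Therefore $\ell=v$, and (6) says that $\mathrm{val}(a)<\mathrm{val}(a^*)+\gamma$. Since $\gamma\le\eta$, Lemma 4.1 shows that the set recorded in that round meets the bound.

The number of rounds is polynomial in the stated parameters. Each round computes sums over $\Omega\times F$ and over the draws, does linear algebra of size $\mathrm{poly}(|F|,G)$, and projects onto one simplex for each point. This gives the running time. ∎

**Corollary 4.6.** *Let $G=k$, and let $f_c:\mathcal X\to[0,1]$, $c\in F$, be arbitrary losses. From $O(k^7\eta^{-4}\log(|F|+1))$ must-links of type (a), one can find in $n\cdot\mathrm{poly}(|F|,k,1/\eta)$ operations a set $C$ of at most $k$ candidates such that, with probability at least $19/20$,*

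$$\frac1n\sum_{x\in\mathcal X}f_C(x)\le\frac1n\sum_{i=1}^k\min_{c\in F}\sum_{x\in\mathcal X_i}f_c(x)+6\eta .$$

*Proof.* Use one option, $e=0$ and $s=1$. The plan that sends each class to its best candidate is faithful. ∎

For example, suppose that $k$ sets from a given family cover $\mathcal X$, and that each class lies in one of them. The corollary finds $k$ sets covering a fraction $1-6\eta$ of $\mathcal X$. Without the constraints, covering any fixed fraction above $1-1/e$ is NP-hard [18].

We now return to k-means. The next lemma combines the sampling bound of Inaba et al. [19] with a $D^2$-sampling argument of the kind used by Goyal et al. [20]. Let $c_i$ be a candidate nearest to $\mu_i$, and write

$$d_x=\|x-c_i\|\quad(x\in\mathcal X_i),\qquad \phi'=\sum_{x\in\mathcal X}d_x^2 .$$

**Lemma 4.7.** *In Algorithm 2, $S_0\subseteq F$ and $|F|\le(k/\varepsilon)^{O(1/\varepsilon)}$. With probability at least $17/20$, either the algorithm stops in step 1, or*

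$$n\le\alpha\phi^*\qquad\text{and}\qquad\phi'\le(1+\varepsilon)\phi^*. \tag{7}$$

*Proof.* The first two claims follow from the construction. The bound of [2] and Markov's inequality give $\phi(S_0)\le\alpha\phi^*$ with probability at least $19/20$. Fix such an $S_0$, with $\phi(S_0)=n$.

Call $x\in\mathcal X_i$ *near* if $D^2(x,S_0)\le\kappa n/n_i$. Let $\tilde x$ be its closest seed if $x$ is near, and let $\tilde x=x$ otherwise. Then

$$\sum_x\|x-\tilde x\|^2\le k\kappa n\le\phi^*/g .$$

Every point of $\mathcal X_i$ that is not near has sampling probability above $\kappa/n_i$. For any fixed $i$, a draw in step 2 can therefore be generated as follows. With probability $\kappa$, declare a success, pick a uniform $x\in\mathcal X_i$, and output $x$ if it is not near. In all other cases, output a point from the remaining probability mass.

Split the draws into $kg$ equal blocks, and use this description with $g$ blocks for each class. With probability at least $19/20$, every block has a success. Conditional on this, the first successes in the blocks provide $g$ independent uniform points $x$ from each class. The centroid $c_i'$ of their images $\tilde x$ belongs to $F$. By the variance formula for a sample mean and by convexity,

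$$\mathbb E\sum_in_i\|c_i'-\mu_i\|^2\le\frac{2\phi^*}g+2\sum_x\|x-\tilde x\|^2\le\frac{4\phi^*}g\le\frac{\varepsilon\phi^*}{20}.$$

By Markov's inequality, the sum is at most $\varepsilon\phi^*$ with probability at least $19/20$. Finally, $\phi'=\phi^*+\sum_in_i\|c_i-\mu_i\|^2$, and $c_i$ is at least as close to $\mu_i$ as $c_i'$ is. ∎

We can now prove the main result.

**Theorem 4.8.** *Let the classes be any partition of $\mathcal X$ with $w_i\ge p$ for $i\le G$. Give Algorithm 2*

$$m=O\!\left(\frac{G^5\log^5(k/\varepsilon)}{\lambda^2p^4\varepsilon^{13}}\right)$$

*independent constraints from a $\lambda$-source for the uniform distributions on the supervised classes. With probability at least $4/5$, it returns at most $k$ centers of cost at most $(1+8\varepsilon)\phi^*$. It uses*

$$nd\,(k/\varepsilon)^{O((k-G+1)/\varepsilon)}\,(\lambda p)^{-O(1)}$$

*operations.*

*Proof.* The bounds on $m$ and on the running time follow by substituting $\eta$, $U$ and $|F|$ into Theorem 4.5. There are at most $(|F|+1)^{k-G}$ guesses $C_0$.

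Assume (7). If $\phi'>n$, then $S_0$ already costs at most $(1+\varepsilon)\phi^*$. So assume $\phi'\le n$. Consider the guess $C_0=\{c_{G+1},\dots,c_k\}$, and put $C'=C\cup C_0$. This selection problem is independent of the constraints. Thus (7) and the conclusion of Theorem 4.5 together fail with probability at most $1/5$.

Let $a^*$ send each point of a supervised class $\mathcal X_i$ to option $1$ and candidate $c_i$. Let it send every other point to option $0$ and any candidate. Option $0$ has scale zero, so $a^*$ is faithful. Theorem 4.5 and $4\eta T+2\eta\le\varepsilon/\alpha$ give

$$\sum_x\min\{T,D^2(x,C')\}=n\psi(C)\le\sum_x\min\{T,d_x^2\}+\frac{\varepsilon n}\alpha. \tag{8}$$

It remains to remove the truncation at $T$. By (8) and $\phi'\le n$,

$$\sum_x\big(\min\{T,D^2(x,C')\}+d_x^2\big)\le3n .$$

Each supervised class therefore contains a point whose term is at most $3/p$. Since $3/p<T$, this point satisfies $D^2(x,C')+d_x^2\le3/p$. Hence $D(c_i,C')\le R:=\sqrt{6/p}$ for $i\le G$. For $i>G$ we have $c_i\in C'$. Consequently,

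$$D(x,C')\le d_x+R\qquad\text{for every }x.$$

Note that $\sqrt T=2R/\varepsilon$. If $D^2(x,C')>T$, then $d_x\ge R/\varepsilon$, and so $D^2(x,C')\le(1+\varepsilon)^2d_x^2\le(1+3\varepsilon)d_x^2$. Thus every $x$ satisfies

$$\big(D^2(x,C')-T\big)_+\le(d_x^2-T)_++3\varepsilon d_x^2 .$$

Sum this over $x$, add (8), and apply (7):

$$\phi(C')\le(1+3\varepsilon)\phi'+\varepsilon\phi^*\le(1+8\varepsilon)\phi^*.\qquad∎$$

When the classes are the optimal clusters, $G=k$ and $p\ge1/\mathrm{poly}(k)$, each of the sources (a)–(c) thus gives a polynomial-time approximation scheme with $\mathrm{poly}(k/\varepsilon)$ constraints. For (b) this holds at any fixed noise rate below $1/2$. Under partial supervision, the running time is exponential only in the number $k-G$ of unsupervised classes and in $1/\varepsilon$.

The bound $p$ was needed because one threshold $T$ had to serve all classes. Suppose now that step 2 of the supervision model draws four points. Two of them can then set the scale for the other two.

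**Theorem 4.9.** *Suppose every point is at least as close to its own class centroid as to any other, as is the case for the optimal clusters. The class sizes may be arbitrary. From $O(G^{11}\varepsilon^{-9}\log^5(k/\varepsilon))$ anonymous groups of four, one can find, with probability at least $4/5$, at most $k$ centers of cost at most $(1+4\varepsilon)\phi^*$. This takes $\mathrm{poly}(n,d)\,(k/\varepsilon)^{O((k-G+1)/\varepsilon)}$ operations.*

*Proof.* We run Algorithm 2 with a different encoding.

*The encoding.* For $z\in\mathcal X$, let $\rho(z)$ be the least $\rho>0$ such that at least $n/\rho^2$ data points lie within distance $\rho$ of $z$. Then $1\le\rho(z)\le\sqrt n$. Radii of this kind go back to Mettu and Plaxton [21]. Let $Z$ consist of $\mathcal X$ and an extra symbol $0$. Put $T=200/\varepsilon$, $U=Tn$ and $\eta=\varepsilon/(66\alpha TG)$. For $z\in\mathcal X$, define

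$$\pi(x,z)=\min\{9n,(\|x-z\|+4\rho(z))^2\},\qquad s(x,z)=T\rho(z)^2,\qquad e=\pi-s .$$

Choose $f_c(x,z)\in[0,1]$ so that $e+sf_c$ is the point of the interval $[e,\pi]$ nearest to $\|x-c\|^2$. For option $0$, put $e=\min\{9n,D^2(x,C_0)\}$, $s=0$ and $f_c=1$.

Read a group $(x,z,x',z')$ as $((x,z),(x',z'),1)$. This is a $(1/G)$-source for the uniform distributions $P_i$ on $\mathcal X_i\times\mathcal X_i$. Theorem 4.5 gives the stated number of groups and running time. As in the previous proof, we may assume (7), that $\phi'\le n$, and that the conclusion of Theorem 4.5 holds for $C_0=\{c_{G+1},\dots,c_k\}$. Put $C'=C\cup C_0$.

*A faithful plan.* Any set of centers with cost at most $n$ lies within distance $2\rho(z)$ of each $z\in\mathcal X$. Indeed, one of the points within distance $\rho(z)$ of $z$ pays at most $\rho(z)^2$. This applies to $S_0$, and to the centroids because $\phi^*\le\phi'\le n$. For $z\in\mathcal X_i$, the hypothesis on the classes and the inclusion $S_0\subseteq F$ now give

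$$\|z-\mu_i\|\le2\rho(z),\qquad \|c_i-\mu_i\|\le D(\mu_i,S_0)\le4\rho(z).$$

Thus $\|x-z\|\le d_x+6\rho(z)$ for $x,z\in\mathcal X_i$. Since $T\ge100(1+1/\varepsilon)$,

$$e(x,z)\le(d_x+10\rho(z))^2-T\rho(z)^2\le(1+\varepsilon)d_x^2 .$$

It follows that $e+sf_{c_i}\le\max\{e,d_x^2\}\le(1+\varepsilon)d_x^2$ at $(x,z)$.

Let $W_i=\sum_{z\in\mathcal X_i}\rho(z)^{-2}$. For $i\le G$, let $a^*$ send each $x\in\mathcal X_i$ to the candidate $c_i$, using option $z\in\mathcal X_i$ with weight $\rho(z)^{-2}/W_i$. Let it send all other points to option $0$. Class $i$ then contributes the measure $(Tn_i^2/(nW_i))\,P_i$ to the part of $c_i$. Hence $a^*$ is faithful.

At least half of $\mathcal X_i$ lies within distance $\sqrt{2n/n_i}$ of $\mu_i$. Each point $z$ of this half has $\rho(z)^2\le8n/n_i$. So $W_i\ge n_i^2/(16n)$, and the parts of $a^*$ have total mass at most $16TG$. Theorem 4.5 yields

$$n\psi(C)\le(1+\varepsilon)\phi'+(64TG+2)\eta n\le(1+\varepsilon)\phi'+\frac{\varepsilon n}\alpha\le3n. \tag{9}$$

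*The true cost.* Let $y(x)=\min_z[e+sf_C](x,z)$, so that $\sum_xy(x)=n\psi(C)$. For $z\in\mathcal X$ we have $e+sf_C\ge\min\{D^2(x,C),\pi\}$. Hence $0\le y(x)\le3n<9n$, and each $x$ satisfies one of

$$y(x)\ge D^2(x,C'),\qquad\text{or}\qquad y(x)\ge(\|x-z_x\|+4\rho(z_x))^2\ \text{ for some }z_x\in\mathcal X. \tag{10}$$

Call $z\in\mathcal X$ *bad* if $D(z,C')>4\rho(z)$. When $z_x$ is not bad, the second alternative in (10) implies the first.

Suppose a bad point exists, and choose one, $z$, with the least $\rho(z)$. Take any $x$ within distance $\rho(z)$ of $z$. Under the first alternative, $y(x)\ge9\rho(z)^2$. Otherwise $z_x$ is bad, and $y(x)\ge16\rho(z_x)^2\ge16\rho(z)^2$. There are at least $n/\rho(z)^2$ such points $x$, so $\sum_xy(x)\ge9n$. This contradicts (9).

No point is bad, so the first alternative holds for all $x$. By (9) and (7),

$$\phi(C')\le n\psi(C)\le(1+\varepsilon)^2\phi^*+\varepsilon\phi^*\le(1+4\varepsilon)\phi^*.\qquad∎$$

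For pairs drawn uniformly from the whole dataset, a polynomial dependence on $1/p$ cannot be avoided.

**Proposition 4.10.** *Fix constants $q,\beta>0$. Suppose a polynomial-time algorithm returns a $1.001$-approximation with probability at least $3/4$, given at most $k^qp^{\beta-2}$ noiseless constraints of type (b) on an optimal clustering with all $w_i\ge p$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take a hard instance from [5], with $n_0$ points and $k-1$ centers. Add $N$ copies of a point so distant that every 2-approximate solution has a center serving only these copies. Put $p=1/(n_0+N)$. An optimal clustering consists of the copies together with an optimal clustering of the original instance.

A constraint that involves a copy can be answered without solving that instance. The probability that some constraint has both ends among the original points is at most $k^qp^{\beta-2}(n_0p)^2=k^qn_0^2p^\beta$. This is below $1/20$ for some $N$ polynomial in $n_0$. We can therefore simulate the algorithm and approximate the hard instance within $1.001$, with probability at least $0.7$. ∎

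## 5. Conclusions

Random pairwise constraints are enough to overcome the hardness of approximating k-means. This gives an answer to the question in [7] about replacing labels by pairwise constraints, with a ratio arbitrarily close to one. The guarantee concerns cost: the output need not recover the hidden classes or satisfy the sampled constraints. The exponents are large and have not been optimized, and we make no claim about practical performance.

Three questions remain. The first is the true number of constraints needed. The second is whether the Euclidean running time can be made polynomial in $1/\varepsilon$, as it is with labels or chosen queries [9]. The third is whether Theorem 4.9 holds for groups of two or three.

## References

[1] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inform. Theory*, 1982.

[2] D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. *SODA*, 2007.

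[3] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma and E. van Wijland. Spectral dual fitting for k-means. arXiv:2607.14654.

[4] P. Awasthi, M. Charikar, R. Krishnaswamy and A. K. Sinop. The hardness of approximation of Euclidean k-means. *SoCG*, 2015.

[5] E. Lee, M. Schmidt and J. Wright. Improved and simplified inapproximability for k-means. *Inform. Process. Lett.*, 2017.

[6] A. Kumar, Y. Sabharwal and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 2010.

[7] J. Yoder and C. E. Priebe. Semi-supervised k-means++. arXiv:1602.00360.

[8] H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. arXiv:1606.02404.

[9] N. Ailon, A. Bhattacharya, R. Jaiswal and A. Kumar. Approximate clustering with same-cluster queries. arXiv:1704.01862.

[10] B. Gamlath, S. Huang and O. Svensson. Semi-supervised algorithms for approximately optimal and accurate clustering. arXiv:1803.00926.

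[11] K. Wagstaff, C. Cardie, S. Rogers and S. Schrödl. Constrained k-means clustering with background knowledge. *ICML*, 2001.

[12] J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. *J. Comput. System Sci.*, 2008.

[13] Y. Rabani, L. J. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. arXiv:1212.1527.

[14] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

[15] A. Ritchie, R. A. Vandermeulen and C. Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. arXiv:2006.07459.

[16] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

[17] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 2008.

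[18] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[19] M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

[20] D. Goyal, R. Jaiswal and A. Kumar. Streaming PTAS for constrained k-means. arXiv:1909.07511.

[21] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
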